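# Which Causal Structures Can Be Learned from Streaming Features? A Polynomial-or-Exhaustive Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal discovery with streaming features, every feature that has not yet arrived acts as a latent variable. The intermediate graphs can therefore be complete even when the full causal system is a tree, and guarantees for sparse observed graphs do not apply. We ask which assumptions on the *full* system allow the partial ancestral graph to be maintained efficiently under every arrival order. We answer this for every class of skeletons closed under taking subgraphs and attaching leaves. If the class excludes large members of three explicit graph families, polynomial time and polynomially many conditional independence tests suffice, however many features remain hidden. Otherwise, every deterministic algorithm needs all $\binom n2 2^{n-2}$ possible tests on the first $n$ features in the worst case. This already happens for outerplanar DAGs of maximum degree three. For skeletons whose minimal edge cuts have at most $b$ edges, the optimal number of tests for the whole stream is $\Theta(n^{b+1})$.

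**Keywords:** causal discovery, streaming features, latent projection, conditional independence tests, query complexity, graph minors

## 1 Introduction

Constraint-based causal discovery recovers a graph from conditional independence (CI) tests, and its cost is usually measured by the number of tests. Polynomial bounds on this number typically rest on a structural assumption about the graph over the observed variables, such as bounded degree.

In the streaming features (SF) setting, the observed variables change over time. De Miguel et al. (2026) model this by a fixed maximal ancestral graph (MAG) $\mathcal G^*$ whose vertices become observable in batches. Their algorithm, FCI-SF, returns after each batch the partial ancestral graph (PAG) of the latent projection of $\mathcal G^*$ onto the features seen so far.

In this model, a scientist may reasonably believe that $\mathcal G^*$ is simple. The intermediate graphs, however, also depend on the arrival order. If $\mathcal G^*$ is a star directed away from its center and the center arrives last, every earlier graph is complete. This raises the question studied here: *what must be assumed about $\mathcal G^*$ so that all of its latent projections can be learned efficiently?*

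Our contributions are as follows:

- We give a polynomial-time algorithm, Block-SF, for skeletons with no large $K_{2,r}$ minor and no subdivision of a long ladder or a long "knotted fan". The observed graphs may be dense, and their separating sets may have linear size.
- We prove that this condition is exact. On every other class closed under taking subgraphs and attaching leaves, not a single test can be saved in the worst case (Theorem 4).
- We determine the optimal exponent for skeletons with bounded minimal edge cuts (Theorem 6). A stream from a polytree costs $\Theta(n^2)$ tests in total, whereas FCI-SF can take exponentially many.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 examines the cost of FCI-SF. Section 5 presents the algorithm, Section 6 proves the lower bounds and the classification, and Section 7 concludes. The structural results behind the algorithm are proved in Appendix A.

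## 2 Related Work

### 2.1 The Number of CI Tests with a Fixed Feature Set

Without latent variables, the PC algorithm uses $O(n^{d+2})$ tests on DAGs of degree $d$ (Spirtes et al. 2000). Franquesa Monés et al. (2026) obtain $n^{O(s)}$ tests and a $2^{\Omega(s)}$ lower bound, where $s$ is the size of the largest undirected clique of the essential graph. Their lower bound follows Zhang et al. (2024) and modifies a clique so that only an untested conditioning set reveals the change. We use the same adversary argument. What is new in our lower bounds is that the hard instances are projections of very sparse graphs. Korhonen et al. (2024) relate structural parameters to the number of tests for undirected models.

With latent variables, FCI+ uses $O(n^{2d+4})$ tests when the *observed* MAG has degree $d$ (Claassen et al. 2013). Akbari et al. (2021) give upper and lower bounds in terms of another neighborhood parameter of the observed MAG. These parameters are unbounded even on projections of stars.

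### 2.2 Streaming Features and Hidden Structure

Causal discovery with SF goes back to Yu et al. (2010). De Miguel et al. (2026) prove that FCI-SF is consistent and evaluate its cost experimentally. Sepehr and Materassi (2019) do place an assumption on the hidden graph: they reconstruct polytrees whose hidden nodes satisfy degree conditions. We know of no earlier classification of the hidden structures whose projections can all be learned efficiently. Table 1 compares the guarantees.

Our algorithm uses the graph of pairwise marginal dependencies, which was studied by Textor et al. (2015). Our graph-theoretic step is related to the theorem of Ding (2017), who describes graphs without large $K_{2,r}$ minors in terms of fans and strips. The use of trees with few leaves and of alternating neighbors parallels his Lemmas 3.1 and 4.1. We prove the version we need directly.

**Table 1:** Worst-case numbers of CI tests on $n$ observed features.

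| Method | Structural assumption | Latent variables | Tests |
|---|---|---|---|
| PC | Observed degree $d$ | No | $O(n^{d+2})$ |
| Franquesa Monés et al. | Undirected clique size $s$ | No | $n^{O(s)}$ |
| FCI+ | Observed degree $d$ | Yes | $O(n^{2d+4})$ |
| FCI-SF | None | Yes | Exponential, even for trees |
| Theorem 4 | Full skeleton is $r$-thin | Yes | $n^{O(r^7)}$ |
| Theorem 6 | Full skeleton has bonds of size $\le b$ | Yes | $\Theta(n^{b+1})$ |

## 3 Formal Framework

### 3.1 Separation and Latent Projection

A MAG has directed and bidirected edges, with at most one edge per pair. If $x$ is an ancestor of $y$ and the two are adjacent, the edge is $x\to y$. Every DAG is a MAG, and every vertex counts as its own ancestor. The *skeleton* is the underlying undirected graph. A nonempty vertex set is *connected* if it induces a connected subgraph of the skeleton.

A walk may repeat vertices. An interior occurrence of a vertex is a *collider* if both incident edges of the walk have an arrowhead at it. Every vertex of a walk is an ancestor of one of its ends or colliders. A walk is *$Z$-open* if its colliders lie in $Z$ and its interior non-colliders do not.

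We use the following standard facts (Richardson and Spirtes 2002; Zhang 2008; van der Zander et al. 2019).

1. For $u,v\notin Z$, the set $Z$ m-separates $u$ and $v$, written $u\perp v\mid Z$, if and only if no $Z$-open walk joins them. Equivalently, every path between them has a non-collider in $Z$ or a collider with no descendant in $Z$.
2. The latent projection $L(\mathcal G,\mathbf O)$ is a MAG with the same separations among $\mathbf O$ as $\mathcal G$. Two features are nonadjacent in it exactly when a subset of $\mathbf O$ separates them.
3. No subset of $\mathbf O$ separates the ends of an *inducing path*. This is a path whose observed interior vertices are colliders and whose colliders are ancestors of its ends.
4. Given the skeleton of a MAG and any one separating set for each nonadjacent pair, the FCI orientation rules return its maximally informative PAG in polynomial time, with no further tests.

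### 3.2 The Cost of a Stream

The vertices of an unknown finite MAG $\mathcal G^*$ arrive one at a time and are named by their arrival times. Let $\mathbf O_t$ be the first $t$ of them. As in the analysis of FCI-SF, we assume the Markov and faithfulness conditions and a perfect CI oracle. A test therefore reveals whether $u\perp v\mid Z$ in $\mathcal G^*$, for features that have already arrived.

**Definition 1.** Let $\mathcal C$ be a class of undirected graphs. A *learner for $\mathcal C$* outputs the PAG of $L(\mathcal G^*,\mathbf O_t)$ after each arrival, for every $\mathcal G^*$ with skeleton in $\mathcal C$ and every arrival order. The *cost* $Q_{\mathcal C}(n)$ is the least worst-case number of tests that a deterministic learner makes up to its $n$th output.

We call $\mathcal C$ *admissible* if it contains the one-vertex graph and is closed under taking subgraphs and attaching a new leaf to a vertex. Thus deleting a causal link, or adding a noisy measurement of a variable, preserves the assumption. Examples include forests, cactus graphs, outerplanar graphs, planar graphs, and graphs of treewidth at most $k\ge1$.

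### 3.3 Three Obstructions

- A *$K_{2,r}$ minor* consists of $r+2$ disjoint connected sets: two *hubs*, and $r$ *connectors* that are each adjacent to both hubs.
- The *ladder* $\Lambda_r$ consists of two disjoint paths on $r$ vertices, called *rails*, and $r$ *rungs* joining corresponding vertices.
- The *knotted fan* $F_r$ consists of a path $x_1g_1x_2g_2\cdots x_rg_r$, a vertex $h_i$ adjacent to $x_i$ and $g_i$ for each $i$, and a vertex $z$ adjacent to every $x_i$.

**Definition 2.** For $r\ge3$, a graph is *$r$-thin* if it has no $K_{2,r}$ minor and contains no subdivision of $\Lambda_r$ or $F_r$. A class is *tame* if, for some $r$, all its members are $r$-thin. Otherwise it is *wild*.

If a component of a graph is partitioned into two connected sets, the edges between them form a *bond*. Bonds are exactly the minimal nonempty edge cuts.

## 4 The Cost of FCI-SF

There are
$$B(n)=\binom n2 2^{n-2}$$
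statements $u\perp v\mid Z$ on $n$ features. Testing each one when its last feature arrives shows that $Q_{\mathcal C}(n)\le B(n)$ for every class.

FCI-SF reaches this bound on a tree. Suppose that the first $n$ features are the children of one hidden vertex. No edge is ever removed, so the first phase of FCI-SF tries every conditioning set for every pair, skipping only the statements tested at earlier arrivals. We next determine when this work can be avoided.

## 5 The Proposed Method

### 5.1 Separating Sets and Bonds

Let $S\ne\emptyset$ be an inclusion-minimal set separating $u$ and $v$ in $\mathcal G^*$, and let $A$ be the set of ancestors of $S\cup\{u,v\}$. A *witness from $u$* is an $S$-open walk from $u$, possibly of length zero, that either ends in $A\setminus S$ or ends with an arrowhead at a vertex of $S$.

Let $U^\circ$ be the set of last vertices of witnesses from $u$, and define $W^\circ$ in the same way from $v$. Put
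$$S_u=S\cap U^\circ,\qquad S_v=S\cap W^\circ,\qquad S_0=S\setminus(S_u\cup S_v).$$
The next proposition transfers the usual description of minimal separators in the moral graph (Tian et al. 1998) to the skeleton.

**Proposition 1.**

(a) *Every vertex of a witness from $u$ lies in $U^\circ$, and likewise for $v$ and $W^\circ$. These two sets are connected and disjoint.*

(b) *Every vertex of $S\setminus S_v$ has a child in $W^\circ\setminus S$. Every vertex of $S\setminus S_u$ has a child in $U^\circ\setminus S$.*

(c) *The component of the skeleton containing $u$ and $v$ has a partition into connected sets $U\supseteq U^\circ\cup S_0$ and $W\supseteq W^\circ$.*

*Proof.* (a) The ends and colliders of a witness lie in $A$, so all its vertices do. Its interior visits to $S$ are colliders. Hence every initial part of a witness is a witness, which gives the first claim and connectedness.

Suppose that $x\in U^\circ\cap W^\circ$. Joining the two witnesses gives an $S$-open walk from $u$ to $v$, unless $x\notin S\cup\{u,v\}$ and both witnesses have an arrowhead at $x$. In that case, take a shortest directed path from $x$ to $S\cup\{u,v\}$. If it ends in $S$, insert it and its reverse between the witnesses. If it ends at $v$, append it to the witness from $u$, and argue symmetrically if it ends at $u$. Each case contradicts $u\perp v\mid S$.

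(b) Let $s\in S$. By minimality, some $(S\setminus\{s\})$-open walk joins $v$ to $u$, and it must visit $s$. Its part up to the first visit is $S$-open and lies in $A$. If $s\notin S_v$, the last edge of this part is $w\leftarrow s$. The vertex $w$ is $v$ or an interior non-collider, so $w\in W^\circ\setminus S$. The second claim is symmetric.

(c) By (a) and (b), the sets $U^\circ\cup S_0$ and $W^\circ$ are connected and disjoint, and they lie in one component. Add the remaining vertices of that component one at a time, each to a set in which it has a neighbor. □

### 5.2 The Block-SF Algorithm

By Proposition 1, a large minimal separating set lies along a large bond. In a thin graph, such a bond consists mostly of a few fan-shaped pieces, and marginal tests can locate them.

Let $D$ be the graph on the observed set $\mathbf O$ in which two features are adjacent when they are marginally dependent. Write $N[a]$ for $a$ together with its neighbors in $D$. A *block* is either a single feature or a connected component of $D-(N[a]\cup N[a'])$ for two distinct features $a,a'$. Let $k(r)=O(r^7)$ be the bound in Theorem 10 of Appendix A.

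**Algorithm 1** Block-SF, one update

**Require:** Previous PAG and separating sets, new features, CI oracle, parameter $r$
**Ensure:** PAG and separating sets for the enlarged feature set $\mathbf O$

1. Keep the previous skeleton and separating sets. Join each new feature to every other feature.
2. Update $D$ by marginal tests and list its blocks.
3. For each adjacent pair $u,v$, test $u\perp v\mid Z$ for every union $Z$ of at most $k(r)$ blocks that avoids $u$ and $v$, including $Z=\emptyset$. If a test finds independence, remove the edge and record $Z$.
4. Reset all edge marks and apply the FCI orientation rules.

Step 1 is taken from FCI-SF. It rests on the independence preservation property of De Miguel et al. (2026): a separating set remains valid when further features arrive.

**Proposition 2.** *If the skeleton of $\mathcal G^*$ is $r$-thin, Block-SF returns the correct PAG after every arrival. On the first $n$ features it uses $n^{O(r^7)}$ tests and time, independently of the size of $\mathcal G^*$.*

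*Proof.* An edge is removed only when a separating set is found. By Theorem 10, every separable pair is separated by one of the sets in Step 3. The skeleton and separating sets are therefore correct, and so is the PAG. There are fewer than $n^3$ blocks, so an update examines at most $n^{3k(r)}$ sets per pair. □

Only finitely many statements concern a fixed $\mathbf O$. The algorithm is therefore asymptotically consistent whenever the CI test is.

### 5.3 Example of the Execution of Block-SF

Let $m\ge5$, and let $\mathcal G^*$ have the edges
$$u\to s_1\leftrightarrow s_2\leftrightarrow\cdots\leftrightarrow s_m,\qquad s_i\to v,\qquad u\to c\leftarrow v,\qquad c\to d_i\qquad(1\le i\le m).$$
Its skeleton is outerplanar and has no two disjoint cycles, so it is 4-thin. Suppose that every feature except $c$ has arrived.

The only set separating $u$ and $v$ is $S=\{s_1,\dots,s_m\}$. Indeed, the first omitted $s_i$ would give an open path, and any $d_i$ would activate $c$. Hence neither small conditioning sets nor their complements detect the missing edge.

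In $D$, the features $u,s_1,\dots,s_m$ induce a path, while $v$ and the $d_i$ are adjacent to everything. Deleting $N[s_1]\cup N[s_m]$ leaves the block $\{s_3,\dots,s_{m-2}\}$. Thus $S$ is a union of five blocks, and Step 3 finds it.

## 6 Lower Bounds and Classification

### 6.1 Projections with a Single Independence

**Definition 3.** An *$(s,t)$-needle* is a DAG with $s+t+2$ observed vertices, namely $u$, $v$, a set $S$ of size $s$, and $t$ *decoys*, such that $u\perp v\mid S$ is the only separation statement among them.

**Proposition 3.** *Let $\mathcal C$ be admissible and $s,t\ge0$. Suppose that some member of $\mathcal C$ has a $K_{2,s+1}$ minor, or contains a subdivision of $F_{s+t+1}$ or of $\Lambda_{2s+2}$. Then $\mathcal C$ contains the skeleton of an $(s,t)$-needle.*

*Proof.* Replacing a directed edge by a directed path of hidden vertices preserves the separations among the original vertices. We may therefore ignore subdivisions. In each construction, all vertices other than $u$, $v$, $S$ and the decoys are hidden.

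**The $K_{2,s+1}$ minor.** In each connector, take a path linking the hubs. Keep one of its vertices and absorb the rest into the hubs. This gives hubs $Y,Y'$ and single-vertex connectors $w_0,\dots,w_s$. Keep only a spanning tree of each hub and one edge from each connector to each hub.

Let $a\in Y$ and $a'\in Y'$ be the neighbors of $w_0$. Direct the first tree away from $a$ and the second toward $a'$. Put $a\to w_0\leftarrow a'$, and for $i\ge1$ direct the edges at $w_i$ from $Y$ to $Y'$. Attach leaves $a\to u$ and $a'\to v$, and attach $t$ decoys as children of $w_0$. Let $S=\{w_1,\dots,w_s\}$.

Every observed pair other than $u,v$ is joined by a collider-free path with hidden interior, so it is inseparable. A set separating $u$ and $v$ must contain each $w_i$ with $i\ge1$, because of the path $u\leftarrow a\to\cdots\to w_i\to\cdots\to a'\to v$. It cannot contain a decoy, because of $u\leftarrow a\to w_0\leftarrow a'\to v$. Finally, every path from $u$ to $v$ passes through a connector, where $S$ blocks it.

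Every admissible class contains the path $K_{2,1}$. This settles $s=0$, so assume $s\ge1$ from now on.

**The knotted fan.** Put $u=x_1$, $v=z$ and $S=\{x_2,\dots,x_{s+1}\}$. The remaining $x_i$ are the decoys. Delete the edge $uv$, and direct the other edges at $v$ from $S$ to $v$ and from $v$ to the decoys. Orient the rest by
$$h_i\to x_i,\qquad h_i\to g_i,\qquad x_i\to g_i\to x_{i+1}.$$
Let $\pi$ be the path $x_1\leftarrow h_1\to g_1\to x_2\leftarrow h_2\to g_2\to x_3\cdots$. Its part between any $x_i$ and $x_j$ is inducing, and $v$ is adjacent to every $x_i$ except $u$. Hence only $u,v$ can be separated. The set $S$ separates them, because it is the parent set of $v$ and $u$ is not a descendant of $v$.

If an observed set $Z$ omits a vertex of $S$, follow $\pi$ to the first omitted vertex and then go to $v$. If $Z$ contains $S$ and a decoy, follow $\pi$ to $x_{s+2}$, follow the directed path from there to the first decoy in $Z$, and then go to $v$. In both cases the walk is $Z$-open.

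**The ladder.** Take the directed path $g_1\to y_1\to g_2\to y_2\to\cdots\to g_{s+1}\to y_{s+1}$, and add
$$y_i\leftarrow h_i\to g_{i+2}\quad(1\le i<s),\qquad y_s\leftarrow h_s\to y_{s+1}.$$
The skeleton has the rails $g_1y_1h_1g_3y_3\cdots$ and $g_2y_2h_2g_4y_4\cdots$. Its rungs are $y_1g_2,\dots,y_sg_{s+1}$ and $h_sy_{s+1}$. They are disjoint and occur in this order on both rails. Placing the $i$th rung at position $2i$ shows that $\Lambda_{2s+2}$ contains a subdivision of this skeleton.

Attach leaves $g_s\to v$ and $g_{s+1}\to u$, and attach $t$ decoys as children of $y_{s+1}$. Let $S=\{y_1,\dots,y_s\}$. Give $y_j$ level $j$, give $v$ level $s$, and give $u$ and the decoys level $s+1$.

For an observed vertex $w$ of level $j$ and an index $i<j$, define a path $\rho(i,w)$ as follows. It starts with $y_i\to g_{i+1}$ if $j-i$ is odd, and with $y_i\leftarrow h_i\to g_{i+2}$ otherwise. It then follows the rail to $g_j$ and descends to $w$. Its observed interior vertices are exactly its colliders, and they have the form $y_l$ with $i<l<j$. These are ancestors of $w$, so the path is inducing.

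For a decoy $d$, the path $v\leftarrow g_s\to y_s\leftarrow h_s\to y_{s+1}\to d$ is also inducing. The pair $y_s,v$, and all pairs among $u$ and the decoys, are joined by collider-free paths with hidden interior. Hence only $u,v$ can be separated.

Suppose that an observed set $Z$ omits a vertex of $S$, and let $y_i$ be the last one omitted. If $i=s$, the path $v\leftarrow g_s\to y_s\to g_{s+1}\to u$ is open. If $i<s$, join $\rho(i,v)$ and $\rho(i,u)$ at $y_i$. One of them starts with $y_i\to g_{i+1}$, so $y_i$ is a non-collider and the walk is open. If instead $Z$ contains $S$ and a decoy, it fails to block
$$v\leftarrow g_s\to y_s\leftarrow h_s\to y_{s+1}\leftarrow g_{s+1}\to u.$$

Finally, $u$ and $v$ are attached to different rails, so every path between them uses a rung. The rung $y_i\to g_{i+1}$ makes $y_i\in S$ a non-collider. The last rung makes $y_{s+1}$ a collider, and this vertex has no descendant in $S$. Hence $S$ separates $u$ and $v$. □

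### 6.2 The Dichotomy

**Theorem 4.** *Let $\mathcal C$ be admissible.*

(a) *If $\mathcal C$ is tame, it has a polynomial-time learner, and $Q_{\mathcal C}(n)=n^{O(1)}$.*

(b) *If $\mathcal C$ is wild, then $Q_{\mathcal C}(n)=\binom n2 2^{n-2}$ for every $n\ge2$. A randomized learner whose $n$th output is correct with probability at least $2/3$ needs at least a third as many tests in expectation on some input.*

*Proof.* Part (a) is Proposition 2. For (b), Proposition 3 provides $(s,t)$-needles for all $s$ and $t$. Call a stream *null* if its first $n$ features satisfy no separation statement. Streaming $v$ and the decoys of a $(0,n-1)$-needle gives a null stream.

Fix a statement $\sigma$ on the first $n$ features, with a conditioning set of size $s$. Stream an $(s,n-2-s)$-needle in an order that makes $\sigma$ its only separation. The two streams give the same answer to every test except $\sigma$, and their $n$th PAGs differ. A deterministic learner must therefore test $\sigma$ on the null stream. This holds for all $B(n)$ statements, and Section 4 gives the matching upper bound.

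A randomized learner outputs the complete graph with probability at least $2/3$ on the null stream and at most $1/3$ on the needle. With the same random choices, the two runs agree until $\sigma$ is tested. So $\sigma$ is tested on the null stream with probability at least $1/3$. Summing over $\sigma$ completes the proof. □

The lower bound uses only the $n$th output, so it holds for any division into batches. Tests between sets of features do not help. A true statement with more than one feature on either side implies two distinct pairwise statements, so no such statement holds in a needle.

**Corollary 5.** *All $B(n)$ tests are needed even if $\mathcal G^*$ is known to be an outerplanar DAG of maximum degree three with $O(n)$ vertices.*

*Proof.* In the ladder needle, attach $v$ and $u$ to new hidden vertices subdividing $g_s\to y_s$ and $g_{s+1}\to y_{s+1}$, respectively. Make the decoys the leaves of a binary out-tree joined to $y_{s+1}$ by one edge. For $s=0$, use the needle on $K_{2,1}$ with the same tree at $w_0$. These changes preserve the observed separations, and the proof of Theorem 4(b) applies. □

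Once all features of such a graph have arrived, PC learns its equivalence class with $O(n^5)$ tests. The exponential cost thus comes entirely from the intermediate projections.

The criterion cannot be stated with minors alone. In $F_r$, subdivide each edge $g_{i-1}x_i$, and join $z$ to the new vertex instead of to $x_i$. The resulting graph is outerplanar, only $z$ can have degree above three, and the cycles avoiding $z$ are disjoint. These properties exclude a $K_{2,6}$ minor, a subdivided $F_6$ and a subdivided $\Lambda_6$, respectively. So these graphs generate a tame admissible class, although they contain every $F_r$ as a minor.

### 6.3 The Exact Exponent for Bounded Bonds

**Theorem 6.** *Fix $b\ge1$. Let $\mathcal C$ be an admissible class that contains $K_{2,b}$ and in which every bond has at most $b$ edges. Then $Q_{\mathcal C}(n)=\Theta(n^{b+1})$. More precisely,*
$$0\ \le\ Q_{\mathcal C}(n)-\binom n2\sum_{s=0}^{b-1}\binom{n-2}{s}\ \le\ \binom{n+1}{3},$$
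*and $Q_{\mathcal C}(n)\le3n^2$ when $b=1$.*

*Proof.* Proposition 3 provides $(s,t)$-needles for all $s<b$ and all $t$. As in Theorem 4, every statement with fewer than $b$ conditioning variables must be tested on the null stream. This proves the left inequality.

For the right inequality, test each of those statements once. After each arrival, also test every pair given all other observed features. This adds at most $\sum_{t\le n}\binom t2=\binom{n+1}3$ tests.

To see that these tests suffice, let $S\ne\emptyset$ be a minimal separating set. By Proposition 1, each vertex of $S$ is the tail of a directed edge in the bond between $U$ and $W$. Hence $|S|\le b$. If $|S|=b$, every edge of the bond has its tail in $S$. Every path from $u$ to $v$ then has a non-collider in $S$, so the set of all other observed features also separates $u$ and $v$.

Now let $b=1$, so that the skeleton is a forest. Two features are adjacent in a projection exactly when they are joined by a collider-free path with hidden interior. When a feature $h$ arrives, two tests per old feature determine its neighbors, by the previous paragraph. An old edge disappears exactly when its path passes through $h$. Its ends are then neighbors of $h$ that are separated by $\{h\}$.

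Group the neighbors of $h$ by the edge through which their path reaches $h$, and merge all groups whose edge has an arrowhead at $h$. Neighbors in different groups are separated by $\{h\}$. Neighbors in the same group are not, because the path between them has at most one collider, which is an ancestor of $h$, and does not have $h$ as a non-collider. If there are $k_h$ groups, comparing each neighbor with one representative per group finds them with at most $nk_h$ tests.

Consider the union of all skeleton paths between features of $\mathbf O_n$. In this forest, $h$ has degree at least $k_h$, and every vertex outside $\mathbf O_n$ has degree at least two. A forest has average degree below two, so $\sum_hk_h\le2n$. The total number of tests is at most $n(n-1)+2n^2$. □

The cost is thus $\Theta(n^2)$ for polytrees and $\Theta(n^3)$ for cactus skeletons. More generally, it is $\Theta(n^{k+2})$ for skeletons whose 2-connected components each consist of a tree and at most $k$ further edges, since then $b=k+1$. For $b\ge3$, the theorem also gives the leading constant: $Q_{\mathcal C}(n)\sim n^{b+1}/(2\,(b-1)!)$.

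## 7 Conclusion

For admissible classes, the worst-case cost of causal discovery with SF is either polynomial or exactly that of exhaustive search, and three graph families decide which. On wild classes, no deterministic method improves on the worst-case number of distinct tests made by FCI-SF. On tame classes, an exponential improvement is always possible.

Several questions remain. The optimal exponent for $r$-thin graphs lies between $r$, by the needles on $K_{2,r-1}$, and $O(r^7)$. Block-SF must be given $r$, and its exponent makes it a proof of tractability rather than a practical method. We have not treated selection bias or finite-sample error. For classes not closed under attaching leaves, thinness is still sufficient, but we do not know the exact boundary.

## Appendix A Correctness of the Block-SF Algorithm

We first show that one side of a bond in a thin graph decomposes into a few segments. We then show that a minimal separating set meets each segment in chains of colliders, and that blocks capture these chains.

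Throughout, $\Gamma$ is a connected $r$-thin graph whose vertices are partitioned into connected sets $U$ and $W$. We fix $u\in U$, and $T$ denotes the set of vertices of $U$ with a neighbor in $W$. We use the absence of a $K_{2,r}$ minor in the following form.

**(K)** *Given two disjoint connected hubs, there are at most $r-1$ disjoint connected sets outside the hubs that are each adjacent to both.*

**Definition 4.** A *segment* consists of distinct vertices $x_1,\dots,x_m$, a vertex $z\in W$, and a set $Q\subseteq U\setminus\{u\}$ such that:

- **(S1)** $Q\cap T=\{x_1,\dots,x_m\}$, and $z$ is the only neighbor in $W$ of each $x_i$.
- **(S2)** No vertex of $Q\setminus\{x_1,x_m\}$ has a neighbor in $U\setminus Q$.
- **(S3)** For $1<i<m$, there are two distinct edges at $x_i$, called its *rim edges*, that lie on every path in $\Gamma[Q]$ from $x_j$ to $x_l$ with $j<i<l$.

Every walk contains a path between its ends, so (S3) also applies to walks.

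**Proposition 7.** *The set $T$ is covered by $O(r^7)$ single vertices and $O(r^7)$ segments.*

*Proof.* **Reduction to paths.** Consider the connected sets $U_0$ with $u\in U_0\subseteq U$ such that every vertex of $T$ lies in $U_0$ or has a neighbor in it. The set $U$ is one of them. Choose $U_0$ with $|T\cap U_0|$ minimum and, subject to this, with $|U_0|$ maximum.

Let $R=T\setminus U_0$. By (K) with hubs $U_0$ and $W$, we have $|R|<r$. By maximality, every vertex of $U\setminus U_0$ adjacent to $U_0$ lies in $R$.

For each $y\in R$, fix a neighbor $y'\in U_0$. Let $\tau$ be a minimal tree in $\Gamma[U_0]$ containing $u$, $T\cap U_0$ and all the $y'$. It has fewer than $r$ leaves in $T\setminus\{u\}$, by (K) with hubs $W$ and the rest of $\tau$. Hence it has fewer than $2r$ leaves in all.

Call $u$, the $y'$, and the vertices whose degree in $\tau$ is not two *special*. There are $O(r)$ special vertices, and deleting them from $\tau$ leaves $O(r)$ paths. Fix one such path $P$, and let $x_1,\dots,x_m$ be its vertices in $T$, in order. It suffices to cover these by $O(r^6)$ single vertices and segments. We may assume $m\ge3$.

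**Cells.** No path in $\Gamma[U_0]-x_i$ joins the two components of $\tau-x_i$. Otherwise, the component of $\Gamma[U_0]-x_i$ containing $\tau-x_i$ would be a valid choice of $U_0$ with fewer vertices of $T$.

Call the components of $\Gamma[U_0]-\{x_1,\dots,x_m\}$ *cells*. By the previous paragraph, each cell is adjacent to one $x_i$ or to two consecutive ones, and only consecutive $x_i$ can be adjacent. The cell containing the part of $\tau$ before $x_1$ is adjacent to no $x_i$ other than $x_1$, and similarly at $x_m$. Consequently, a cell adjacent to $x_i$ with $1<i<m$ contains neither $u$ nor a vertex of $T$.

Let $B_i$ be the union of the cells adjacent to both $x_i$ and $x_{i+1}$. An edge at $x_i$ is *forward* if it goes to $B_i\cup\{x_{i+1}\}$, and *backward* if it goes to $B_{i-1}\cup\{x_{i-1}\}$. We mark the indices $1$ and $m$, and then mark further indices in three rounds.

**Round 1.** Mark $i$ if the set $J_i$, consisting of $x_i$ and its adjacent cells, has a neighbor in $R$. For indices of one parity, the sets $J_i$ are disjoint, connected and adjacent to $W$. Applying (K) with hubs $W$ and $\{y\}$ for each $y\in R$ shows that at most $2r^2$ indices are marked.

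**Round 2.** Mark $i<m$ if $x_i$ and $x_{i+1}$ together have two distinct neighbors in $W$, and fix two such neighbors $z_i,z_i'$. Consider the indices of one parity marked in this round. Their subpaths $P[x_i,x_{i+1}]$ are disjoint.

Fix $z\in W$, and consider the indices with $z_i=z$. By (K) with hubs $U$ and $\{z\}$, their vertices $z_i'$ lie in at most $r-1$ components of $\Gamma[W]-z$. Each such component $Y$ accounts for at most $r-1$ indices, by (K) with hubs $Y$ and $\{z\}$. So each value of $z_i$ occurs at most $(r-1)^2$ times.

Now keep one index for each value. Take a minimal tree in $\Gamma[W]$ containing the values, rooted at one of them. It has at most $r-1$ non-root leaves, by (K) with hubs $U$ and the rest of the tree. It is therefore covered by at most $r-1$ paths.

Suppose that one of these paths contains more than $(r-1)^2$ values. A sequence of more than $(r-1)^2$ distinct numbers has a monotone subsequence of length $r$ (Erdős and Szekeres 1935). So $r$ of the values occur along the path in increasing or decreasing order of their indices. Their edges to $P$ are the rungs of a subdivided $\Lambda_r$, a contradiction. Hence there are at most $(r-1)^3$ values, and this round marks at most $2r^5$ indices.

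**Round 3.** The unmarked indices now form $O(r^5)$ intervals. Within one interval, all $x_i$ have the same unique neighbor $z\in W$. Mark $i$ if $x_i$ has two forward edges or two backward edges.

Suppose that $r$ indices of equal parity in one interval have two forward edges. For each such $i$, the two edges begin two paths from $x_i$ to $x_{i+1}$ with interiors in $B_i$. Let $g$ be the first vertex after $x_i$ on the second path that also lies on the first. The two initial parts form a cycle through $x_i$ and $g$. Unless $i$ is the last selected index, continue from $g$ along the first path to $x_{i+1}$, and then along $P$ to the next selected vertex.

Together with the edges $x_iz$, these cycles and paths form a subdivided $F_r$, a contradiction. Backward edges are symmetric. Thus fewer than $4r$ indices are marked per interval, and $O(r^6)$ indices are marked in all.

**The segments.** For each maximal interval $I$ of unmarked indices, let $Q$ consist of the $x_i$ with $i\in I$ and the cells adjacent to no other $x_j$. The description of the cells and Round 2 give $u\notin Q$ and (S1). The description of the cells and Round 1 give (S2).

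For $j<l$, a path in $\Gamma[U_0]$ from $x_j$ to $x_l$ visits $x_j,x_{j+1},\dots,x_l$ in this order. It enters each intermediate $x_i$ by a backward edge and leaves by a forward edge. For $i\in I$, these edges are unique by Round 3, which gives (S3). □

From now on, $\Gamma$ is the component of the skeleton of $\mathcal G^*$ containing $u$ and $v$. The sets $S$, $U$ and $W$ are as in Proposition 1, with $S\cup\{u,v\}\subseteq\mathbf O$. For any segment, Proposition 1(b) and (S1) give the following.

**(P)** *Every vertex of $S\cap Q$ is some $x_i$ and is a parent of $z$. If there is such a vertex, then $z\in W^\circ\setminus S$.*

A *chain* is a run $s_0,\dots,s_\ell$ of consecutive vertices $x_i$ of a segment such that:

- every $s_i$ lies in $S_u$;
- for $0<i<\ell$, both rim edges of $s_i$ have an arrowhead at $s_i$;
- for $0\le i<\ell$, a collider-free walk joins $s_i$ and $s_{i+1}$.

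**Proposition 8.** *For every segment, $S_u\cap Q$ is a union of at most two chains.*

*Proof.* Fix a witness from $u$ to each vertex of $S_u\cap Q$. It lies in $U$ and starts outside $Q$. By (S2), its maximal final part inside $Q$ starts at $x_1$ or at $x_m$. By symmetry, it suffices to cover the vertices of the first kind by one chain.

Let $x_j$ be the vertex of the first kind with the largest index, and let $x_k$ be the vertex of $S_u\cap Q$ with the smallest index. We show that $x_k,\dots,x_j$ is a chain. By (S3), the witness to $x_j$ has a final part $\omega$ that starts at $x_k$ and stays in $Q$. For $k<i<j$, the walk $\omega$ uses both rim edges of $x_i$.

Suppose that such an $x_i$ is not in $S$. It is an ancestor of an end or a collider of $\omega$. These all lie in $S\cap Q$, so $x_i$ is an ancestor of $z$ by (P). The edge between them is therefore $x_i\to z$. Following the witness to $x_i$ and then this edge gives an $S$-open walk from $u$ to $z\in A\setminus S$. Hence $z\in U^\circ\cap W^\circ$, contradicting Proposition 1(a).

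So $x_i\in S$, and all its occurrences on the witness are colliders. It therefore lies in $S_u$, and both its rim edges have an arrowhead at it.

Finally, let $k\le i<j$. The walk $\omega$ has two successive visits to $S$, say $x_p$ and $x_q$, with $p\le i<q$. The part between them is collider-free, and by (S3) it visits every $x_c$ with $p<c<q$. Since $x_i,x_{i+1}\in S$, we must have $p=i$ and $q=i+1$. □

For a chain with $\ell\ge4$, define its *region* $Q^\circ$ as the union of the components of $\Gamma[Q]-\{s_0,s_\ell\}$ that meet $\{s_1,\dots,s_{\ell-1}\}$.

**Proposition 9.** *For a chain with $\ell\ge4$:*

(a) *Every edge leaving $Q^\circ$ either ends at $s_0$ or $s_\ell$, or is an edge $s_i\to z$.*

(b) *The vertices $s_2,\dots,s_{\ell-2}$ lie in one component $C$ of $D-(N[s_0]\cup N[s_\ell])$, and $C\subseteq Q^\circ$.*

*Proof.* (a) By (S3), a path in $\Gamma[Q]$ from an interior vertex of the chain to an $x_c$ outside the chain passes through $s_0$ or $s_\ell$. Hence $Q^\circ\cap T=\{s_1,\dots,s_{\ell-1}\}$. In particular, $Q^\circ$ contains neither $x_1$ nor $x_m$. The claim now follows from (S1), (S2) and (P).

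(b) Suppose that a collider-free path joins $s_i$, with $2\le i\le\ell-2$, to $s_0$ or $s_\ell$. Consider its first edge leaving $Q^\circ$. If this edge points into $z$, the rest of the path is directed away from $z$. This creates a directed cycle, since $s_0$ and $s_\ell$ are parents of $z$. Otherwise, the path reaches $s_0$ or $s_\ell$ inside $Q$. By (S3), it then uses both rim edges of $s_1$ or of $s_{\ell-1}$, so it has a collider.

Both cases are impossible, so $s_2,\dots,s_{\ell-2}$ lie outside $N[s_0]\cup N[s_\ell]$. Consecutive vertices of a chain are adjacent in $D$, so these vertices lie in one component $C$.

If $C\not\subseteq Q^\circ$, some $x\in C\cap Q^\circ$ and $y\in C\setminus Q^\circ$ are joined by a collider-free path. If the path first leaves $Q^\circ$ by an edge into $z$, then $y$ is a descendant of $z$, and hence of $s_0$. Otherwise, it has a collider-free final part from $s_0$ or $s_\ell$ to $y$. Either way $y\in N[s_0]\cup N[s_\ell]$, a contradiction. □

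The block $C$ may contain features outside $S$. The main result shows that conditioning on them does no harm.

**Theorem 10.** *There is a function $k(r)=O(r^7)$ with the following property. Let $\mathcal G^*$ be a MAG with an $r$-thin skeleton, and let $\mathbf O$ be any set of its vertices. If $u,v\in\mathbf O$ are separated by a subset of $\mathbf O$, then they are separated by a union of at most $k(r)$ blocks.*

*Proof.* Let $S\subseteq\mathbf O$ be a minimal separating set. We may assume $S\ne\emptyset$. By Proposition 1(b) and (K) with hubs $U^\circ$ and $W^\circ$, we have $|S_0|<r$.

Since $S_u\subseteq T$, Propositions 7 and 8 cover $S_u$ by $O(r^7)$ single vertices and chains. Exchanging the roles of $(u,U)$ and $(v,W)$ gives the same for $S_v$.

Let $Z$ be the union of $S$ and the blocks $C$ of all these chains with $\ell\ge4$. Each such chain has at most four vertices outside its block, and each shorter chain has at most four vertices. Thus $Z$ is a union of $O(r^7)$ blocks. It avoids $u$ and $v$, because each region lies in $U\setminus\{u\}$ or in $W\setminus\{v\}$.

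Suppose that a $Z$-open walk joins $u$ to $v$. Let $E=(Z\setminus S)\cup\{u,v\}$. The walk has a part that runs from some $a\in E\cap U$ to some $a'\in E\cap W$ with no interior vertex in $E$. This part is $S$-open.

If $a\ne u$, then $a$ lies in the region $Q^\circ$ of a chain in $U$, and the walk must leave this region. It cannot leave by an edge $s_i\to z$, because $s_i$ would be an interior non-collider in $S$. By Proposition 9(a), it therefore reaches $s_0$ or $s_\ell$, necessarily as a collider. Replace the walk up to that point by a witness from $u$, which also ends with an arrowhead. This gives an $S$-open walk from $u$ to $a'$.

If $a'\ne v$, make the same replacement at the other end. The result is an $S$-open walk from $u$ to $v$, a contradiction. Hence $u\perp v\mid Z$. □
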